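# Consistency of Projection Based Functional Multilayer Perceptrons when the Projection Spaces Are Not Nested

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection based multilayer perceptron (MLP) receives a function through its coordinates in a finite dimensional space $V_p$. Rossi and Conan-Guez proved that this model is consistent when the $V_p$ are the nested spaces given by a Hilbert basis. The spline spaces used in practice are not nested. We determine when the predictions of the model converge to the optimal one as $p$ grows.

Mean square convergence holds for all distributions if and only if the projections of a non zero function always stay bounded away from zero. Almost sure convergence holds for all distributions if and only if, in addition, the sequence of spaces is a finite union of nested sequences.

For a Brownian input and uniform splines, a different threshold appears. With pairwise coprime numbers of intervals that grow doubly exponentially, the predictions converge almost surely for every square integrable output. At any slower growth, almost every choice of prime numbers of intervals leads to divergence for some binary output.

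## 1. Introduction

Spectra, growth curves and time series are often described by a few coefficients before a learning method is applied. In the functional MLP of [14], these are the coordinates of the orthogonal projection of the input on a space $V_p$. A typical choice is a spline space with equally spaced knots, and the representation is refined by increasing the number of knots.

Rossi and Conan-Guez [13] gave two theoretical results for this model. Their universal approximation theorem covers every sequence of projections that converges point-wise to the identity, and hence covers splines. Their consistency theorem is restricted to truncations of a Hilbert basis. Its proof uses the fact that the best predictions available from $V_1\subset V_2\subset\cdots$ form a martingale, which converges both in mean square and almost surely.

There is no such martingale for splines. When $k$ equal intervals are replaced by $k+1$, every interior knot moves, and some information is discarded. We ask what becomes of the two modes of convergence. Mean square convergence says that the average error becomes optimal. Almost sure convergence says that the prediction made for one given curve settles down as its representation is refined.

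Section 2 recalls the model. Section 3 characterizes mean square consistency. Section 4 characterizes almost sure consistency, and then gives the sharp growth threshold for Brownian inputs, which is our main result. Section 5 concludes, and all proofs are given in section 6.

## 2. Projection based multilayer perceptrons

### 2.1. Model

Let $\mu$ be a $\sigma$-finite Borel measure on a Euclidean space, such that the separable Hilbert space $L^2(\mu)$ is infinite dimensional. Its norm is denoted $\|\cdot\|$, and for a real random variable we write $\|X\|_2=\mathbf E[X^2]^{1/2}$.

Let $(V_p)_{p\ge1}$ be subspaces of $L^2(\mu)$ with finite, strictly increasing dimensions, and let $\Pi_p$ be the orthogonal projection on $V_p$. No inclusion between the spaces is assumed.

Let $(G,Y)$ be a random pair in $L^2(\mu)\times\mathbb R$ with $\mathbf E[Y^2]<\infty$. Given $n$ independent copies of $(G,Y)$, let $h_{np}$ minimize the empirical mean square error among the networks
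$$
g\mapsto\sum_{l=1}^{L_n}a_lT\big(\beta_l+\langle w_l,g\rangle\big),\qquad w_l\in V_p,\quad \sum_l|a_l|\le\alpha_n .
$$
As in [13], $T$ is non decreasing with limits $0$ and $1$. The sequences $L_n$ and $\alpha_n$ tend to infinity, with $L_n\alpha_n^4\log(L_n\alpha_n)=o(n)$ and $\alpha_n^4=o(n^{1-\delta})$ for some $\delta>0$.

### 2.2. Limit predictions

Define
$$
m_p=\mathbf E[Y\mid\Pi_pG],\qquad m=\mathbf E[Y\mid G].
$$
For fixed $p$, the theorem of Lugosi and Zeger [11] shows that the root mean square error of $h_{np}$ converges almost surely to $\mathcal C_p^*=\|Y-m_p\|_2$. This is the first step of the consistency proof in [13], and it does not use nesting. Thus $m_p$ is the prediction made by the network in the large sample limit.

The best possible error is $\mathcal C^*=\|Y-m\|_2$, and
$$
(\mathcal C_p^*)^2=(\mathcal C^*)^2+\|m_p-m\|_2^2 .
$$
The conclusion of [13, Theorem 2], namely that the error tends to $\mathcal C^*$ when first $n$ and then $p$ go to infinity, is therefore equivalent to $\|m_p-m\|_2\to0$. From now on we study $(m_p)$.

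## 3. Mean square consistency

### 3.1. Projection and mean square consistency

**Theorem 1.** *The following statements are equivalent.*

1. *For every $g\neq0$ in $L^2(\mu)$,*
$$
\liminf_{p\to\infty}\|\Pi_pg\|>0. \tag{1}
$$
2. *$\|m_p-m\|_2\to0$ for every pair $(G,Y)$ with $\mathbf E[Y^2]<\infty$.*
3. *$\|m_p-m\|_2\to0$ for every jointly Gaussian pair $(G,Y)$.*

In particular, the consistency theorem of [13] holds for splines.

Condition (1) does not require the projections to approximate the inputs. Let $(e_i)$ be a Hilbert basis, let $0<\epsilon<1$, and let $V_p$ be spanned by the vectors $\epsilon e_i+\sqrt{1-\epsilon^2}\,e_{p+i}$, $1\le i\le p$. Then $\|\Pi_pg\|\to\epsilon\|g\|$ for every $g$. For small $\epsilon$, almost all the energy of every input is lost, and yet the model is consistent.

### 3.2. Relation to previous works

Nested spaces are treated in [13], and in [2] for nearest neighbours. Rossi and Villa-Vialaneix [15] prove results of the same iterated form for smoothing splines in a Sobolev space. Abstract criteria for the mean convergence of conditional expectations can be found in [1, 10].

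That $\Pi_pg\to g$ is sufficient follows from a routine density argument. The contribution of Theorem 1 is the exact condition on the spaces.

## 4. Almost sure consistency

### 4.1. Arbitrary inputs

We say that $(V_p)$ is a *finite union of chains* if its indices can be split into finitely many sets, along each of which the spaces increase for inclusion. In the next theorem, $Y$ is only required to be integrable.

**Theorem 2.** *Assume (1). The following statements are equivalent.*

1. *$(V_p)$ is a finite union of chains.*
2. *$m_p\to m$ almost surely for every pair $(G,Y)$ with $\mathbf E|Y|<\infty$.*
3. *$m_p\to m$ almost surely whenever $G$ takes values in a compact set and $Y$ is a $\{0,1\}$-valued function of $G$.*
4. *There is an input $G$, all of whose finite dimensional projections have densities, such that $m_p\to m$ almost surely for every integrable $Y$.*

The martingale argument of [13] therefore already covers all the good cases, up to finite unions. A uniform spline space with $k$ intervals is contained in the one with $k'$ intervals exactly when $k$ divides $k'$. For splines, the numbers of intervals must thus form finitely many divisibility chains. No sequence of distinct primes has this property, however fast it grows.

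### 4.2. Brownian inputs and splines

The counterexamples behind Theorem 2 use either a singular input or an output that is merely integrable. They leave open the case of a standard input with a square integrable output.

Let $G$ be a standard Brownian motion on $[0,1]$, and let $\mu$ be Lebesgue measure. Fix an integer $r\ge0$.

- If $r\ge1$, let $\mathcal F_k$ be generated by the projection of $G$ on the splines of degree $r-1$ with simple knots at $1/k,\dots,(k-1)/k$. For $r=1$ these are step functions.
- If $r=0$, let $\mathcal F_k$ be generated by the sampled values $G(1/k),\dots,G(1)$.

**Definition.** An infinite set $K$ of positive integers is *stable* if, for every $Y$ with $\mathbf E[Y^2]<\infty$,
$$
\mathbf E[Y\mid\mathcal F_k]\to\mathbf E[Y\mid G]\quad\text{a.s., as }k\to\infty\text{ in }K .
$$
It is *strongly unstable* if, for every $\epsilon>0$, there is an event $B\in\sigma(G)$ with $P(B)\le\epsilon$ and
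$$
\limsup_{k\in K}P(B\mid\mathcal F_k)\ge 1/10\quad\text{a.s.}
$$

In the second case, the predictions of the binary output $Y=\mathbf 1_B$ fail to converge to $Y$ with probability at least $1-\epsilon$.

**Theorem 3.** *The following hold for every $r\ge0$.*

*(a) If the elements of $K$ are pairwise coprime and*
$$
\sup_{x\ge2}\#\big(K\cap[x,x^2]\big)<\infty, \tag{2}
$$
*then $K$ is stable.*

*(b) Let $J$ be an infinite set of positive integers. For $j\in J$, draw $k_j$ independently and uniformly among the primes in $(2^j,2^{j+1})$, and let $K=\{k_j:j\in J\}$. If $\sup_n\#(J\cap[n,2n])<\infty$, every outcome is stable. Otherwise, almost every outcome is strongly unstable.*

*(c) For every function $\varphi:\mathbb N\to\mathbb N$, there is a strongly unstable set $\{k_1<k_2<\cdots\}$ with $k_{j+1}\ge\varphi(k_j)$ for all $j$.*

Condition (2) says that $K$ is a finite union of sequences with $k_{j+1}\ge k_j^2$. Part (b) shows that this doubly exponential growth is the exact threshold, and part (c) shows that coprimality cannot simply be dropped.

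For example, the Fermat numbers $2^{2^j}+1$ form a stable set, although no two of the corresponding spaces are nested. For $r\ge1$, Theorem 2 shows that convergence along this set fails for some integrable $Y$. Random primes of size $2^j$, or even of size $2^{2^{\sqrt j}}$, form a strongly unstable set. So does the set of all positive integers.

### 4.3. Relation to previous works

Almost sure convergence of conditional expectations without a linear order is classically studied through covering conditions [6]. Dubins and Pitman [5] showed that it can fail for a bounded two parameter martingale. Theorem 2 gives a criterion that involves only the inclusions between the spaces. For Gaussian inputs, Steinwart [18] studies conditioning on increasing families of observations by martingale methods.

The closest analogue of Theorem 3 that we know concerns Riemann sums. Jessen [9] proved their almost everywhere convergence along divisibility chains. Rudin [17] showed that they diverge for some bounded function along any pairwise coprime sequence. Part (c) is in the spirit of Rudin's result, but parts (a) and (b) show that Brownian conditioning behaves differently. We know of no earlier result that gives this threshold.

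Several ideas in the proofs are borrowed. Comparing an operator with a smoother one through a square function is the usual method for lacunary maximal operators, as in [12]. The dilation in Lemma 1 is Naimark's, and it is used in the manner of Rota [16]. Deducing divergence from many well separated averages is the principle of Bourgain's entropy criterion [3]. The trigonometric product in the proof of (b) is a classical device for proving Kronecker's approximation theorem [7].

## 5. Conclusion

Nesting is not needed for the average error of a projection based MLP to become optimal, and neither is a small distortion of the inputs. Individual predictions behave differently. They are guaranteed to converge for all data only for finite unions of nested sequences. This is a reason to refine a spline representation by inserting knots while keeping the old ones.

Some questions remain. Part (b) of Theorem 3 concerns almost every choice of primes, and does not classify each individual coprime set that violates (2). We have not treated Brownian inputs with outputs in $L^q$, $1<q<2$. Finally, as in [13], the number of examples goes to infinity before the dimension does.

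## 6. Proofs

### 6.1. Theorem 1

Statement 2 obviously implies statement 3.

#### Step one: 1 implies 2

Suppose that $\|m_p-m\|_2\ge\epsilon>0$ along a subsequence. After a further extraction, $\Pi_p$ converges in the weak operator topology to a self-adjoint operator $A$. By (1), $\langle Ag,g\rangle=\lim\|\Pi_pg\|^2>0$ for $g\ne0$. Hence $A$ is injective and has dense range.

Let $(u_j)$ be dense in $L^2(\mu)$. The variables $\langle Au_j,G\rangle$ generate $\sigma(G)$. There are therefore an integer $N$ and a bounded continuous function $h$ such that
$$
\big\|m-h(\langle Au_1,G\rangle,\dots,\langle Au_N,G\rangle)\big\|_2<\epsilon .
$$
Replacing $A$ by $\Pi_p$ in this expression gives a function of $\Pi_pG$. By dominated convergence, the inequality still holds for large $p$ in the subsequence. This is a contradiction, because $m_p$ is the best approximation of $m$ by a function of $\Pi_pG$.

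#### Step two: 3 implies 1

If (1) fails, there are $g\neq0$ and $p_1<p_2<\cdots$ with $\|\Pi_{p_j}g\|\le j^{-3}$. Let $Y,Z_1,Z_2,\dots$ be independent standard Gaussian variables, and put
$$
G=Yg+\sum_{j\ge1}jZ_j\,\Pi_{p_j}g .
$$
The series converges, and $(G,Y)$ is jointly Gaussian.

The projection $\Pi_{p_j}G$ is a function of $Y+jZ_j$ and $(Z_i)_{i\ne j}$, so $\|m_{p_j}\|_2^2\le1/(1+j^2)$. On the other hand $\mathbf E[Y\langle G,g\rangle]=\|g\|^2\ne0$, so $m\ne0$. Thus statement 3 fails. ∎

### 6.2. Theorem 2

#### Step one: 1 implies the other statements

Along each infinite chain, $(m_p)$ is a uniformly integrable martingale, so it converges almost surely. By Theorem 1 and the density of $L^2$ in $L^1$, its limit is $m$. There are finitely many chains, so statement 2 follows. It implies statements 3 and 4.

For the rest of the proof, assume that statement 1 fails. Call a finite set $\mathcal A$ of indices an *antichain* if $V_p\not\subset V_q$ for all distinct $p,q\in\mathcal A$. Dilworth's theorem [4] says that an ordered set with no antichain of more than $N$ elements is a union of $N$ chains. There are therefore antichains of every size. By discarding small indices, we can take all their indices as large as we wish.

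#### Step two: statement 3 fails

Choose antichains $\mathcal A_j$ with $\#\mathcal A_j=2^{j+1}-1$ and $\max\mathcal A_j<\min\mathcal A_{j+1}$. A real vector space is not a finite union of proper subspaces. For each $p\in\mathcal A_j$ we can thus find $x_p\in V_p^\perp$ such that $\Pi_qx_p\ne0$ for all $q\in\mathcal A_j\setminus\{p\}$. The vectors $x_p$, $p\in\mathcal A_j$, are distinct and non zero.

Let the $X_j$ be independent, with $X_j$ uniform on $\{0\}\cup\{x_p:p\in\mathcal A_j\}$. Put
$$
R_j=\sum_{i\le j}\theta_iX_i,\qquad G=\lim_jR_j,
$$
where $\theta_1=1$ and the other coefficients are chosen inductively.

Let $\mathcal T_j$ consist of the identity and the $\Pi_p$ with $p\in\mathcal A_j\cup\mathcal A_{j+1}$. Given $\theta_1,\dots,\theta_j$, choose $d_j>0$ such that, for each $\Lambda\in\mathcal T_j$, distinct values of $\Lambda R_j$ are at least $d_j$ apart. Then choose $\theta_{j+1}>0$ with
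$$
\theta_{j+1}\max\|X_{j+1}\|\le\min_{i\le j}4^{\,i-j-1}d_i .
$$
The input $G$ takes values in a compact set, and $\|G-R_j\|\le d_j/3$. Hence $\Lambda G$ determines $\Lambda R_j$ for every $\Lambda\in\mathcal T_j$.

It follows that $G$ determines every $X_j$, and that $\Pi_pG$ determines $\Pi_pX_j$ for $p\in\mathcal A_j$. For such a $p$, the field $\sigma(\Pi_pG)$ is therefore generated by $\Pi_pX_j$ and by $\Pi_p(G-\theta_jX_j)$, which is independent of $X_j$. Since $\Pi_pX_j=0$ exactly when $X_j\in\{0,x_p\}$,
$$
P(X_j=0\mid\Pi_pG)=1/2\quad\text{on }\{X_j=x_p\}.
$$

Let $Y$ be the indicator of $\bigcup_j\{X_j=0\}$. It is a function of $G$, and $P(Y=1)\le1/2$. On $\{Y=0\}$, for every $j$ there is $p\in\mathcal A_j$ with $X_j=x_p$, and then $m_p\ge1/2$. So $\limsup m_p\ge1/2$ on this event, while $m=0$.

#### Step three: statement 4 fails

Let $G$ be any input whose finite dimensional projections have densities. Fix $j$, and let $F\ge0$ be a $2\pi$-periodic trigonometric polynomial with mean $1$ and $F(0)>4^j+1$, for instance a Fejér kernel.

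Take an antichain $\mathcal A$ of size $N\ge2$ with $\min\mathcal A\ge j$. Choose $w_p\in V_p$, $p\in\mathcal A$, such that
$$
\sum_{p\ne q}n_pw_p\notin V_q
$$
for every $q\in\mathcal A$ and every non zero integer vector $(n_p)_{p\ne q}$. This is possible because each of these countably many conditions excludes a proper subspace of $\prod_pV_p$. It implies that no non trivial integer combination of the $w_p$ vanishes. Put
$$
Z_\lambda=\prod_{p\in\mathcal A}F(\lambda\langle w_p,G\rangle).
$$

If $w\notin V_q$, the conditional law of $\langle w,G\rangle$ given $\Pi_qG$ has a density. We expand the factors with $p\ne q$ and apply the Riemann–Lebesgue lemma. As $\lambda\to\infty$, this gives
$$
\mathbf E[Z_\lambda\mid\Pi_qG]-F(\lambda\langle w_q,G\rangle)\to0\quad\text{in }L^1 .
$$
The same lemma shows that $\mathbf EZ_\lambda\to1$, and that the phases $\lambda\langle w_p,G\rangle$ modulo $2\pi$ converge in law to independent uniform variables.

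Choosing first $N$ and then $\lambda$ large, we obtain a variable $Z^{(j)}\ge0$ with $\mathbf EZ^{(j)}\le2$ and
$$
P\Big(\max_{q\in\mathcal A}\mathbf E[Z^{(j)}\mid\Pi_qG]>4^j\Big)\ge1-2^{-j}.
$$
The output $Y=\sum_j2^{-j}Z^{(j)}$ is integrable. By the Borel–Cantelli lemma, $\limsup m_p=\infty$ almost surely. ∎

### 6.3. Theorem 3

Write $W(f)=\int_0^1f\,dG$ for $f\in H=L^2[0,1]$. We may replace $Y$ by $\mathbf E[Y\mid G]$, and so assume that it is a function of $G$. Constants $c,C>0$ depend at most on $r$.

#### Step one: a Gaussian maximal inequality

For a contraction $A$ between Hilbert spaces, let $\Gamma(A)$ be its second quantization, which acts as $A^{\otimes n}$ on the $n$-th Wiener chaos. We use the following standard facts [8, Chapter 4].

- $\Gamma(A)$ is a contraction in $L^2$ that maps non negative variables to non negative variables.
- $\Gamma(AB)=\Gamma(A)\Gamma(B)$ and $\Gamma(A^*)=\Gamma(A)^*$.
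- If $P$ is the orthogonal projection on $U$, then $\Gamma(P)$ is the conditional expectation given $(W(f))_{f\in U}$.

Moreover, if $0\le A\le B\le I$ in the order of self-adjoint operators, then $A^{\otimes n}\le B^{\otimes n}$ for every $n$. Hence $\Gamma(A)\le\Gamma(B)$ in the same order.

**Lemma 1.** *Let $P_1,P_2,\dots$ be orthogonal projections on finite dimensional subspaces of $H$. Let $Q_j$ be the projection on the sum of the first $j$ subspaces, with $Q_0=0$, and put $A_j=Q_{j-1}P_jQ_{j-1}$. If $A_j\le A_{j+1}^2$ for all $j$, then*
$$
\Big\|\sup_j|\Gamma(P_j)Y|\Big\|_2\le4\|Y\|_2 .
$$

*Proof.* Since $P_jQ_j=P_j$, we have $\Gamma(P_j)Y=D_j+D_j'+\Gamma(A_j)Y$, where
$$
D_j=\Gamma(P_j)\big(\Gamma(Q_j)-\Gamma(Q_{j-1})\big)Y,\qquad D_j'=\Gamma(P_jQ_{j-1})Y-\Gamma(A_j)Y .
$$
Orthogonality of martingale differences gives $\sum_j\|D_j\|_2^2\le\|Y\|_2^2$.

Next, $\Gamma(A_j)Y$ is the image of $\Gamma(P_jQ_{j-1})Y$ under the orthogonal projection $\Gamma(Q_{j-1})$. Setting $A_0=0$, we get
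$$
\|D_j'\|_2^2=\big\langle(\Gamma(A_j)-\Gamma(A_j^2))Y,Y\big\rangle\le\big\langle(\Gamma(A_j)-\Gamma(A_{j-1}))Y,Y\big\rangle .
$$
The right-hand sides telescope, so $\sum_j\|D_j'\|_2^2\le\|Y\|_2^2$. Thus $\sup_j|D_j|$ and $\sup_j|D_j'|$ both have norm at most $\|Y\|_2$.

Finally, $A_{j-1}\le A_j^2\le A_j$. For fixed $n$, the map
$$
\iota f=\big((A_1-A_0)^{1/2}f,\dots,(A_n-A_{n-1})^{1/2}f,\ (I-A_n)^{1/2}f\big)
$$
is an isometry from $H$ into $H^{n+1}$. If $E_j$ is the projection on the first $j$ components, then $A_j=\iota^*E_j\iota$ for $j\le n$. Hence
$$
\max_{j\le n}|\Gamma(A_j)Y|\le\Gamma(\iota^*)\max_{j\le n}|\Gamma(E_j)\Gamma(\iota)Y| .
$$
The last maximum is that of a martingale. Doob's inequality bounds its norm by $2\|Y\|_2$, and we let $n\to\infty$. ∎

#### Step two: three spline estimates

Put $v_t(x)=(t-x)_+^r$, which is read as $\mathbf 1_{x<t}$ if $r=0$. For a spline $\phi$, we have $\langle\phi,G\rangle=W\big(x\mapsto\int_x^1\phi\big)$. Therefore $\mathcal F_k$ is generated by the variables $W(f)$ with $f$ in
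$$
U_k=U_*+\operatorname{span}\{v_{i/k}:0<i<k\}.
$$
Here $U_*$ is the space of polynomials of degree at most $r$ that vanish at $1$ if $r\ge1$, and the space of constants if $r=0$.

Let $\Theta\subset(0,1)$ be finite, and suppose that distinct points of $\Theta\cup\{0,1\}$ are at least $h$ apart. Then, for $u\in U_*$,
$$
\Big\|u+\sum_{t\in\Theta}a_tv_t\Big\|^2\ge c\,h^{2r+1}\sum_{t\in\Theta}a_t^2 . \tag{3}
$$
Indeed, on $(t-h/2,t+h/2)$ the function equals $a_tv_t$ plus a polynomial of degree at most $r$. These intervals are disjoint. After rescaling, (3) follows from the fact that $(-y)_+^r$ is not a polynomial on $(-1/2,1/2)$.

We also have $\|v_t-v_s\|\le C|t-s|^{1/2}$, $v_0=0$ and $v_1\in U_*$. Moving $t$ to the nearest point of the grid gives
$$
\operatorname{dist}(v_t,U_k)^2\le C/k . \tag{4}
$$

Finally, let $d(y,\mathbb Z)$ be the distance from $y$ to the integers. If $t\in[1/4,3/4]$ and $k\ge8(r+1)$, then
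$$
\operatorname{dist}(v_t,U_k)^2\le C\,k^{-2r-1}\,d(kt,\mathbb Z). \tag{5}
$$
To see this, write $kt=i+\theta$ with $i$ an integer and $|\theta|\le1/2$. Let $\ell_0,\dots,\ell_r$ be the Lagrange polynomials for the nodes $0,\dots,r$. Then
$$
v_t(x)-\sum_{l=0}^r\ell_l(\theta)v_{(i+l)/k}(x)=k^{-r}\psi_\theta(kx-i),
$$
where
$$
\psi_\theta(y)=(\theta-y)_+^r-\sum_{l=0}^r\ell_l(\theta)(l-y)_+^r .
$$
The function $\psi_\theta$ vanishes for $y>r+1/2$. It also vanishes for $y<-1/2$, because the interpolation is exact in degree $r$. As $\psi_0=0$, we obtain $\int\psi_\theta^2=\int(\psi_\theta-\psi_0)^2\le C|\theta|$, which proves (5).

#### Step three: part (a)

By (2), after removing finitely many elements, $K$ splits into finitely many sequences in which $k_{j+1}\ge k_j^{8r+9}$ and $k_1$ is as large as we wish. It suffices to treat one such sequence.

Let $P_j$ be the projection on $U_{k_j}$, and let $P_*$ be the projection on $U_*$. Put $H_j=U_{k_1}+\dots+U_{k_j}$, and define $Q_j$ and $A_j$ as in Lemma 1. There are at most $k_j^2$ knots in the first $j$ grids, and distinct ones are at least $k_j^{-2}$ apart.

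Let $j\ge2$, and let $f=u+\sum a_tv_t$ belong to $H_{j-1}$, with $u\in U_*$. By coprimality, none of the knots of $H_{j-1}$ is a knot of $U_{k_j}$. Applying (3) to $f-g$ for $g\in U_{k_j}$, and using $\|v_t\|\le1$, we get
$$
\operatorname{dist}(f,U_{k_j})^2\ge c\,k_j^{-4r-2}\sum a_t^2\ge\delta_j\operatorname{dist}(f,U_*)^2,\qquad\delta_j=c\,k_j^{-4r-4}.
$$
For $f=u+\sum a_tv_t$ in $H_j$, estimates (4) and (3) give
$$
\operatorname{dist}(f,U_{k_{j+1}})^2\le\frac{Ck_j^2}{k_{j+1}}\sum a_t^2\le\epsilon_j\|f\|^2,\qquad\epsilon_j=\frac{Ck_j^{4r+4}}{k_{j+1}} .
$$
When $k_1$ is large, the growth condition ensures that $2\epsilon_j\le\delta_j\le1$.

Both $A_j$ and $A_{j+1}$ are the identity on $U_*$. The first estimate shows that $A_j\le1-\delta_j$ on $H_{j-1}\ominus U_*$. The second shows that the spectrum of $A_{j+1}$ on $H_j\ominus U_*$ lies in $[1-\epsilon_j,1]$. Consequently
$$
A_j\le P_*+(1-\delta_j)(Q_{j-1}-P_*)\le P_*+(1-\epsilon_j)^2(Q_j-P_*)\le A_{j+1}^2 .
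$$
Since also $A_1=0\le A_2^2$, Lemma 1 applies.

By this maximal inequality, the set of outputs for which almost sure convergence holds is a closed subspace of $L^2(\sigma(G))$. It remains to show that this subspace is dense.

Let $f$ be a finite linear combination of functions $v_t$. By (4), $\sum_j\|f-P_jf\|^2<\infty$, so $W(P_jf)\to W(f)$ almost surely. Hence
$$
\mathbf E[e^{W(f)}\mid\mathcal F_{k_j}]=\exp\big(W(P_jf)+\tfrac12\|f-P_jf\|^2\big)\to e^{W(f)}\quad\text{a.s.}
$$
These $f$ are dense in $H$, so the variables $e^{W(f)}$ span a dense subspace of $L^2(\sigma(G))$. This proves (a).

#### Step four: a criterion for instability

**Lemma 2.** *Suppose that for every $M$ there are arbitrarily large integers $k_I\in K$, indexed by the subsets $I$ of $\{1,\dots,M\}$, and vectors $u_1,\dots,u_M\in H$, such that*
$$
\operatorname{dist}(u_i,U_{k_I})\le4^{-M}\ \text{ if }i\in I,\qquad\operatorname{dist}(u_i,U_{k_I})\ge4^{M}\ \text{ if }i\notin I. \tag{6}
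$$
*Then $K$ is strongly unstable.*

*Proof.* Put
$$
\xi_i=\cos W(u_i),\qquad S=\frac1M\sum_i\xi_i,\qquad S'=\frac1M\sum_i\cos 2W(u_i).
$$
For $i\ne j$, condition (6) with $I=\{i\}$ gives $\|u_i\pm u_j\|\ge4^M-4^{-M}\ge M$. Thus $\mathbf E[\xi_i\xi_j]\le e^{-M^2/2}\le1/M$, and $\mathbf E[S^2]\le2/M$. The same bound holds for $S'$.

Let $P_I$ be the projection on $U_{k_I}$. If $i\in I$, then
$$
\|\mathbf E[\xi_i\mid\mathcal F_{k_I}]-\xi_i\|_2\le\|\cos W(P_Iu_i)-\xi_i\|_2\le4^{-M}.
$$
If $i\notin I$, then
$$
|\mathbf E[\xi_i\mid\mathcal F_{k_I}]|\le e^{-\|u_i-P_Iu_i\|^2/2}\le4^{-M}.
$$
Summing over the $2^M$ sets $I$, we see that
$$
\Delta=\max_I\Big|\mathbf E[S\mid\mathcal F_{k_I}]-\frac1M\sum_{i\in I}\xi_i\Big|
$$
has expectation at most $2^{-M}$.

Now choose $I=\{i:\xi_i>0\}$, and use $\max(\xi,0)\ge(\xi+\xi^2)/2$ for $|\xi|\le1$. This gives
$$
\max_I\mathbf E[S\mid\mathcal F_{k_I}]\ge\frac14+\frac S2+\frac{S'}4-\Delta .
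$$
The right-hand side is at least $1/5$, except on an event of probability at most $C/M$.

Let $B_M=\{S>1/10\}$. Then $P(B_M)\le C/M$ and $S\le1/10+\mathbf 1_{B_M}$. Therefore
$$
P\Big(\max_IP(B_M\mid\mathcal F_{k_I})<1/10\Big)\le C/M .
$$
Choose integers $M_l$ with $\sum_lC/M_l\le\epsilon$, and at stage $l$ use integers $k_I\ge l$. By the Borel–Cantelli lemma, $B=\bigcup_lB_{M_l}$ has the required property. ∎

#### Step five: part (b)

If $\#(J\cap[n,2n])$ is bounded, every outcome satisfies (2), and (a) applies. Assume now that it is unbounded. Fix $M$, and put
$$
N=2^M,\qquad\eta=\frac1{64(N+1)(r+1)} .
$$
By the pigeonhole principle, there are arbitrarily large real numbers $n$ such that $[n,(1+\eta)n]$ contains $N$ elements of $J$. For such an $n$, put $x=2^n$ and label the corresponding primes $k_I$, $I\subset\{1,\dots,M\}$. They lie in $[x,2x^{1+\eta}]$. By Chebyshev's estimates, each of them is uniform on a set of at least $x^{1/2}$ primes when $x$ is large.

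Let $L=\lfloor x^{1/(4N+4)}\rfloor$. The probability that there is a non trivial relation
$$
n_0+\sum_In_Ik_I=0,\qquad n_0,n_I\in\mathbb Z\cap[-L,L],
$$
is at most $(2L+1)^{N+1}x^{-1/2}$, which tends to $0$. Almost surely, there are therefore arbitrarily large $x$ for which no such relation exists. We work with one of them.

Fix $i$, and put $\theta_I=0$ if $i\in I$ and $\theta_I=1/2$ otherwise. The function $\cos^{2L}(\pi y)$ is a trigonometric polynomial with integer frequencies in $[-L,L]$. Its mean is $4^{-L}\binom{2L}{L}\ge1/(2L+1)$. As there is no relation, the mean of the following product is the product of the means:
$$
\int_0^1\cos^{2L}\big(\pi(t-\tfrac12)\big)\prod_I\cos^{2L}\big(\pi(k_It-\theta_I)\big)\,dt\ge(2L+1)^{-N-1}.
$$
Each factor is at most $1$. There is thus a point $t_i\in[0,1]$ at which every factor is at least $(2L+1)^{-N-1}$. Since $\cos^{2L}(\pi y)\le\exp(-\pi^2L\,d(y,\mathbb Z)^2)$, for large $x$ we obtain
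$$
t_i\in[1/4,3/4],\qquad d(k_It_i,\mathbb Z)\le L^{-1/4}\ \text{ if }i\in I,\qquad d(k_It_i,\mathbb Z)\ge1/4\ \text{ if }i\notin I .
$$

We apply (5) in the first case, and (3) with $h=1/(4k_I)$ in the second:
$$
\operatorname{dist}(v_{t_i},U_{k_I})^2\le Cx^{-2r-1}L^{-1/4}\quad(i\in I),
$$
$$
\operatorname{dist}(v_{t_i},U_{k_I})^2\ge c\,x^{-(1+\eta)(2r+1)}\quad(i\notin I).
$$
The ratio of the first bound to the second is at most $Cx^{\eta(2r+1)}L^{-1/4}$. It tends to $0$, because $\eta(2r+1)<1/(32N+32)$.

For large $x$, a common rescaling $u_i=v_{t_i}/\rho$ therefore satisfies (6). This holds almost surely for every $M$, and Lemma 2 proves (b).

#### Step six: part (c)

For each $M$, let $q_1,\dots,q_M$ be distinct primes, and put $t_i=1/q_i$. For $I\subset\{1,\dots,M\}$, let $k_I=s_I\prod_{i\in I}q_i$, where $s_I$ is a prime different from all the $q_i$. We choose the $s_I$ one after another, for $M=1,2,\dots$, large enough to meet the growth condition.

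The point $t_i$ is a knot of $U_{k_I}$ exactly when $i\in I$. Thus $\operatorname{dist}(v_{t_i},U_{k_I})$ is zero if $i\in I$, and it is positive otherwise by (3). For small $\rho$, the vectors $u_i=v_{t_i}/\rho$ satisfy (6). A configuration at a level $M'\ge M$ contains one at level $M$, so the integers $k_I$ can be taken arbitrarily large. Lemma 2 concludes the proof. ∎

## References

1. A. Alonso and F. Brambila-Paz. $L^p$-continuity of conditional expectations. *J. Math. Anal. Appl.* 221, 1998.
2. G. Biau, F. Bunea and M. Wegkamp. Functional classification in Hilbert spaces. *IEEE Trans. Inform. Theory* 51, 2005.
3. J. Bourgain. Almost sure convergence and bounded entropy. *Israel J. Math.* 63, 1988.
4. R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 1950.
5. L. E. Dubins and J. Pitman. A divergent, two-parameter, bounded martingale. *Proc. Amer. Math. Soc.* 78, 1980.
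6. G. A. Edgar and L. Sucheston. *Stopping Times and Directed Processes*. Cambridge University Press, 1992.
7. S. M. Gonek and H. L. Montgomery. Kronecker's approximation theorem. *Indag. Math.* 27, 2016.
8. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
9. B. Jessen. On the approximation of Lebesgue integrals by Riemann sums. *Ann. of Math.* 35, 1934.
10. H. Kudō. A note on the strong convergence of $\sigma$-algebras. *Ann. Probab.* 2, 1974.
11. G. Lugosi and K. Zeger. Nonparametric estimation via empirical risk minimization. *IEEE Trans. Inform. Theory* 41, 1995.
12. A. Nagel, E. M. Stein and S. Wainger. Differentiation in lacunary directions. *Proc. Nat. Acad. Sci. USA* 75, 1978.
13. F. Rossi and B. Conan-Guez. Theoretical properties of projection based multilayer perceptrons with functional inputs. *Neural Processing Letters* 23, 55–70, 2006.
14. F. Rossi, N. Delannay, B. Conan-Guez and M. Verleysen. Representation of functional data in neural networks. *Neurocomputing* 64, 2005.
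15. F. Rossi and N. Villa-Vialaneix. Consistency of functional learning methods based on derivatives. arXiv:1105.0204, 2011.
16. G.-C. Rota. An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.* 68, 1962.
17. W. Rudin. An arithmetic property of Riemann sums. *Proc. Amer. Math. Soc.* 15, 1964.
18. I. Steinwart. Conditioning of Banach space valued Gaussian random variables: an approximation approach based on martingales. arXiv:2404.03453, 2024.
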